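# On density estimation from finitely many Radon projections of one sample: limited angles and a threshold in the number of counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a density on $\mathbb R^n$ with Sobolev smoothness $s$ can be estimated from the numbers of observations in $D$ half spaces, all counted on one sample of size $m$. The answer differs from that of classical tomography, because the sampling noise carries information about the frequencies that the Radon transform does not see. For dithered grids with angular spacing $\alpha$ and $D\le m^{1-\gamma}$, we prove that the counts are worth at most $\alpha^{-n}m^{o(1)}$ direct observations at those frequencies. Over an explicit range of $\alpha$, a squared backprojection attains this bound from an arbitrarily narrow cone of directions. So the limited angle problem has polynomial rates, and $O(m)$ counts give the same rate as the raw sample. For the full sphere of directions and $s\ge1/2$, we find the minimax exponent on both sides of the threshold $D=m$. Below it, the optimal rate needs about $m^{(n-1)/(2s+n)}$ directions. Above it, any positive power of $m$ is enough.

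## 1. Introduction

**Motivation:** Webber, Hussey, Miller and Aeron [22] estimate a density $f$ by counting IID observations in finitely many half spaces or balls, and inverting the counts as noisy Radon data. For half spaces and $f\in H^{1/2}$ they obtain the $L^2$ rate $m^{-1/(2(n+2))}$, apart from an unquantified term that depends on the number of directions. Following the theory of tomography, they spread the directions over the whole sphere so that no edge is invisible, and they expect to need exponentially many in $n$.

This raises a basic question. How well can $f$ be estimated, by any method, from a given set of counts? The usual theory of inverse problems uses only the size of the error in the data. Here every projection is computed from the same points, so the errors are dependent, and their joint law involves parts of $f$ that their mean does not. We quantify this extra information.

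## 2. Relevant literature

Density estimation by Radon inversion goes back to O'Sullivan and Pawitan [13]. For deterministic data, finitely many directions leave an infinite dimensional null space [16], and the angular spacing limits the resolution [12, 17]. A limited range of angles makes the problem severely ill-posed [4] and hides some singularities [15]. The recent work [23] treats limited angle estimation when each observation is projected only once.

The idea that fluctuations can identify more than the mean appears in Vardi's network tomography [21] and in optical fluctuation imaging [5]. Both use repeated measurements, whereas we have a single vector of counts. The broken sample problem [1, 9] asks whether dependence can be detected from two unlinked marginals of one sample. Recovery of point clouds from exact projections, or from radial Fourier samples, is studied in [6, 8, 10, 18]. We know of no earlier minimax rates for the invisible part of a density from binned projections of a common sample.

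Our lower bound cannot be read off from a high dimensional central limit theorem such as [7]. Even for a histogram with $D$ equal cells, the squared norm of the standardized third cumulant has order $D^2/m$, and we need $D$ almost as large as $m$. We borrow three devices: Bernoulli parts of lattice variables [11], the distribution of derivatives over convolution factors (see e.g. [3]), and the cumulant form of Stein's identity [2].

## 3. Main contributions

- We prove an information inequality for the exact, integer valued counts (Theorem 6.3). Its proof bounds the Fisher information of the count vector one spatial scale at a time.
- We show that limited angle density estimation has polynomial rates, and find the exact exponent over an explicit range of designs (Theorem 6.2). Densities with jumps are included.
- We determine how many directions are needed when all angles are available (Theorem 6.1). The answer jumps when the number of counts passes the sample size.

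## 4. Organisation of the paper

Section 5 defines the problem and explains the idea. Section 6 states the main theorems, and section 7 gives the estimators. Section 8 lists what remains open. The proofs are in the appendices.

## 5. The main idea and approach

### 5.1. Mathematical preliminaries

Fix $n\ge2$ and $s>0$. We use the following notation.

1. $B_r$ is the closed ball of radius $r$ about $0$, and $\Omega=B_1$.
2. $\hat g(\xi)=\int g(x)e^{-i\xi\cdot x}dx$. Functions on $\Omega$ are also regarded as functions on $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$.
3. $\angle(\theta,\theta')=\min|\theta\pm\theta'|$ is the distance between two directions.
4. $c,C$ are positive constants that do not depend on $m$, on the density or on the design. We always take $m$ large. A quantity is *negligible* if it is $O(m^{-A})$ for every $A$.

Let $\mathcal F$ be the set of densities supported in $\Omega$ with $\|f\|_{H^s(\mathbb R^n)}\le M$ and $\|f\|_\infty\le M$. We assume that both bounds are strict for some smooth $f_0\in\mathcal F$ which is positive on $B_{7/8}$. For $s<1/2$ the class allows jumps across hypersurfaces.

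**Definition 5.1 (design).** Let $U$ be either $S^{n-1}$ or a closed cap of angular radius in $(0,\pi/2)$. Fix $0<a\le b$, and put $\alpha=m^{-a}$ and $\delta=m^{-b}$. Take a maximal $\alpha$-separated subset of $U$, and move each of its points independently to a uniform point of the sphere within distance $\alpha/4$. Call the result $\Theta$. The design consists of the half spaces
$$H=\{x:\theta\cdot x\le t_H\},\qquad \theta\in\Theta,\quad t_H\in\delta(o_\theta+\mathbb Z),$$
where the $o_\theta$ are independent and uniform on $[0,1)$.

This is a dithered version of the grid in [22]. The set $\Theta$ is $\alpha/2$-separated and $2\alpha$-dense in $U$, and has $K\asymp\alpha^{1-n}$ elements. The number of nontrivial counts has order
$$D=K/\delta\asymp m^d,\qquad d=(n-1)a+b.$$

Let $\Psi(x)=(1_H(x))_H$. We observe the design and $Y=\sum_{i\le m}\Psi(x_i)$, where the $x_i$ are IID from $f$. Let $P_f$ be the law of $Y$ given the design. The minimax risk is
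$$\mathcal R_m=\inf_{f_m}\sup_{f\in\mathcal F}\mathbb E\|f_m-f\|_1 .$$
With the raw sample, the optimal rate is $m^{-e_*}$, where $e_*=s/(2s+n)$.

We use three facts about projections. Let $\chi\in C_0^\infty$ be fixed and $|g|\le1$. Integration by parts orthogonally to $\theta$ gives, for every $A$,
$$\Big|\int\chi(x)g(\theta\cdot x)e^{-i\xi\cdot x}dx\Big|\le C_A(1+\operatorname{dist}(\xi,\mathbb R\theta))^{-A}.\tag{5.1}$$
Next, let $\psi$ be bounded, be supported in an interval of length $Cr$ with $r\le\alpha$, and have $L$ vanishing moments. For distinct $\theta,\theta'\in\Theta$,
$$\Big|\int\chi(x)\psi(\theta\cdot x)g(\theta'\cdot x)\,dx\Big|\le C_L(r/\alpha)^L.\tag{5.2}$$
To see this, integrate first along a unit vector $e\perp\theta'$ with $|e\cdot\theta|\ge c\alpha$, and Taylor expand $\chi$. Finally, the density $R_\theta f$ of $\theta\cdot x_1$ satisfies [12, Theorem II.5.1]
$$\int_{S^{n-1}}\|R_\theta f\|^2_{H^{s+(n-1)/2}}\,d\theta\le C\|f\|_{H^s}^2.\tag{5.3}$$

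### 5.2. The core idea

Put $S(\xi)=\sum_ie^{-i\xi\cdot x_i}$. The counts approximately determine $S(\xi)$ when $\xi/|\xi|\in U$ and $|\xi|\le c/\alpha$. Now
$$\mathbb E\,S(\xi+\eta)\overline{S(\xi)}=m\hat f(\eta)+m(m-1)\hat f(\xi+\eta)\overline{\hat f(\xi)}.$$
At high frequencies $\xi$ the second term is small. The first gives $\hat f(\eta)$, even when the direction of $\eta$ is not measured. There are about $\alpha^{-n}$ frequencies $\xi$ to average over, which suggests an effective sample size of $\alpha^{-n}$. The main work is to prove that no other function of the counts does better until $D$ reaches $m$.

## 6. Error estimates

**Theorem 6.1 (all angles).** *Let $U=S^{n-1}$ and $s\ge1/2$. Then $\mathcal R_m=m^{-e+o(1)}$, where*
$$e=\begin{cases}\min(as,\,e_*)&\text{if }d<1,\\ e_*&\text{if }d>1.\end{cases}$$
*The first case holds for every $s>0$.*

For the next theorem put
$$a_0=\frac{2s+n}{(2s+n)^2-ns}<\frac1n,\qquad b_0=\frac{\max(2,s+1)}{2s+n}.$$

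**Theorem 6.2 (limited angles).** *Let $U$ be a cap, however small, and let $s>0$.*

1. *For all $a\le b$,*
$$\mathcal R_m\le C\big(\min(m,\alpha^{-n})^{-e_*}+m\alpha^{n+2s}\big).$$
2. *If $d<1$, then $\mathcal R_m\ge\alpha^{ne_*}m^{-o(1)}$. Hence, if also $a\ge a_0$,*
$$\mathcal R_m=(\alpha^{-n})^{-s/(2s+n)}\,m^{o(1)}.$$
3. *If $na\ge1$, or if $d>1$ and $b>b_0$, then $\mathcal R_m\le Cm^{-e_*}$.*

When $\delta=\alpha$ we have $\alpha^{-n}\asymp D$. So for $a_0\le a\le1/n$, each count is worth one direct observation. Refining the offsets does not improve the exponent until $D$ reaches $m$. In the plane with $s\ge1$, the condition $b>b_0$ follows from $d>1$.

Both lower bounds come from the following inequality.

**Theorem 6.3 (information in the counts).** *Let $d<1$ and fix $\kappa,A,c_0>0$. Let $\mathcal V$ be the set of $\xi\in\mathbb Z^n$ within distance $m^\kappa$ of a line $\mathbb R\theta$, $\theta\in\Theta$. With probability $1-o(1)$ the design has the following property. If $f$ and $f+\phi$ are densities on $\Omega$, both at least $c_0$ on $B_{7/8}$, and $|\phi|\le1_{B_{1/2}}$, then*
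$$d_{TV}(P_f,P_{f+\phi})^2\le m^\kappa\Big(m\sum_{\xi\in\mathcal V}|\hat\phi(\xi)|^2+\alpha^{-n}\|\phi\|_2^2\Big)+m^{-A}.$$

Theorem 6.3 is proved in Appendix A, and Theorems 6.1 and 6.2 in Appendix C.

**Remark 6.4.** It is essential that the sample is reused. Suppose each direction in a cap receives a fresh sample of size $m$, so that each projection has the same law as before. Consider $f_0\pm c|\xi|^{-s}\chi(x)\sin(\xi\cdot x)$, where $\chi$ is an even bump in $B_{1/2}$, $\xi$ is orthogonal to the axis of the cap, and $|\xi|=m^\kappa$. By (5.1), the two densities have bin probabilities that differ negligibly. So the risk is at least $cm^{-s\kappa}$ for every $\kappa>0$, and no polynomial rate is possible.

## 7. Method and results

Let $k\le c_1/\alpha$, with $c_1$ a small constant. Let $\Xi_k$ consist of $0$ and the $\xi\in\mathbb Z^n$ with $|\xi|\le k$ and $\xi/|\xi|\in U$. For nonzero $\xi\in\Xi_k$, choose $\theta\in\pm\Theta$ within $2\alpha$ of $\xi/|\xi|$, and put
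$$t_\xi(x)=\exp(-i|\xi|\,[\theta\cdot x]),\qquad t_0=1.$$
Here $[\theta\cdot x]$ is the midpoint of the bin containing $\theta\cdot x$. The sums $\sum_it_\xi(x_i)$ are computable from $Y$.

Let $W_\omega$ be the kernel on $\mathbb T^n$ whose Fourier multiplier is a fixed smooth even cutoff, equal to $1$ near $0$, dilated by $\omega$. It satisfies
$$\|W_\omega\|_1\le C,\quad\|\nabla W_\omega\|_1\le C\omega,\quad\|W_\omega\|_2^2\le C\omega^n,\quad\|g-W_\omega*g\|_1\le C\omega^{-s}\|g\|_{H^s}.$$

**Algorithm 1 (linear data fit, $U=S^{n-1}$).** Set $k=\min(c_1/\alpha,m^{1/(2s+n)})$. Output a minimizer $f_m$ over $g\in\mathcal F$ of
$$\sum_{\xi\in\Xi_k}\Big|\frac1m\sum_it_\xi(x_i)-\int t_\xi g\Big|^2.$$

**Proposition 7.1.** *For every design, $\mathbb E\|f_m-f\|_2\le C(\alpha^s+m^{-e_*})$.*

This is a form of classical sampling theory, included for completeness.

**Algorithm 2 (squared backprojection).** Set $k=\min(c_1/\alpha,m^{1/n})$, $\omega=k^{n/(2s+n)}$ and $W=W_\omega$. Choose a lattice cube $\Gamma\subset\Xi_k\cap\{|\xi|\ge k/2\}$ with $|\Gamma|\asymp k^n$. Define
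$$t(z,x)=\big((2\pi)^n|\Gamma|\big)^{-1/2}\sum_{\xi\in\Gamma}e^{i\xi\cdot z}t_\xi(x),$$
$$E_m=W*\frac1m\Big|\sum_it(\cdot,x_i)\Big|^2,\qquad\mathcal Sg=W*\int|t(\cdot,x)|^2g(x)\,dx.$$
Output a minimizer $f_m$ over $g\in\mathcal F$ of $\|E_m-\mathcal Sg\|_1$.

**Proposition 7.2.** *For every design, $\mathbb E\|f_m-f\|_1\le C(k^{-ne_*}+mk^{-n-2s})$.*

**Algorithm 3 (recovery of the point cloud).** Fix a small $\gamma>0$, an integer $J\ge2/\gamma$ and a large integer $L$. Put $\ell_j=\delta m^{\gamma j/(2J+1)}$ and $\ell=\delta m^\gamma$. Let $z$ range over a $\delta$-net of $\Omega$, and let $0\le j\le2J$. For each $\theta$, let $I$ be the smallest union of bins covering $[\theta\cdot z-\ell_j,\theta\cdot z+\ell_j]$, and set
$$\psi_\theta=\sum_{q=0}^L(-1)^q\binom Lq1_{I+q|I|},\qquad h_{z,j}(x)=\frac1K\sum_\theta\psi_\theta(\theta\cdot x).$$
Call a configuration $X$ of $m$ points in $\Omega$ *regular* if no ball of radius $\ell$ contains more than $J$ of its points, and
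$$\Big|\sum_{x\in X,\ |x-z|>\ell_{j+1}}h_{z,j}(x)\Big|<\frac12\qquad\text{for all }z,j.\tag{7.1}$$
Choose a regular configuration $X'$ with counts $Y$, or any configuration if there is none. Output $f_m=m^{-1}\sum_{x\in X'}W_\omega(\cdot-x)$, with $\omega=m^{1/(2s+n)}$.

**Proposition 7.3.** *Let $d>1$ and $b>\max(a,b_0)$. For small $\gamma$ and large $L$, with probability $1-O(1/m)$, there is a bijection from $X'$ to the sample that moves no point by more than $2\ell$. Moreover $\mathbb E\|f_m-f\|_1\le Cm^{-e_*}$.*

The three propositions hold uniformly over $\mathcal F$ and are proved in Appendix B.

## 8. Conclusions and further work

Half space counts from one sample contain information beyond their mean. Below the threshold $D=m$ it amounts to at most about $\alpha^{-n}$ observations. This does not reduce the number of directions needed on the full sphere, but it removes the severe ill-posedness of the limited angle problem. Above the threshold, under the conditions of Proposition 7.3, the counts locate the observations themselves.

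We have not treated the critical line $d=1$ in general. For caps, we have not determined the exponent when $d<1$ and $a<a_0$, or when $d>1$, $na<1$ and $b\le b_0$. The lower bounds use the dithering of the offsets, and Proposition 7.3 uses that of the directions. Algorithms 1 and 2 are convex programs but require $s$ and $M$. We make no claim about the running time of Algorithm 3. Counts in balls, and densities on manifolds, are natural next cases.

## Appendix A. Proof of Theorem 6.3

Fix $\lambda>0$, small in terms of $n,a,b,\kappa$, and put
$$\Lambda=m^\lambda,\qquad\varepsilon=m^{-(1-d)/4},\qquad r_0=\frac1{\Lambda D}.$$
We write $X\lessapprox X'$ if $X\le C\Lambda^{C_0}X'$, where **the exponent $C_0$ depends only on $n$**. The constant $C$ may depend on all fixed parameters, including $\lambda$.

With probability $1-o(1)$ the design has the following property:
$$\text{each ball of radius $r$ centred in $\Omega$ meets at most $C(Dr+\log m)$ hyperplanes $\partial H$.}\tag{A.1}$$
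For $r\ge\delta/2$ this is automatic. For smaller $r$, the number is a sum of independent indicators with total mean $2Dr$. Apply Chernoff's bound on a $1/D$-net of centres, with dyadic radii at least $1/D$. We now fix a design satisfying (A.1).

### A.1. Removing the lattice

Let $\mathcal A$ be the set of $H$ whose boundary meets $B_{3/4}$, so $|\mathcal A|\le CD$. The other coordinates of $\Psi$ are constant on that ball. For $\tau>0$, define $Z_\tau\in\mathbb R^{\mathcal A}$ as the sum of two independent vectors:

- the counts of $\lfloor\tau m\rfloor$ uniform points of $B_{3/4}$;
- a vector of independent coordinates, each a sum of $N=\lfloor\tau mr_0\rfloor$ independent uniform variables on $[0,1]$.

For every $q$, the vector $Z_\tau$ is a sum of $q$ independent copies of $Z_{\tau/q}$ and an independent remainder.

**Lemma A.1.** *There is a constant $\tau>0$ with the following property. If a density is at least $c_0$ on $B_{7/8}$, then the count vector of $m-1$ observations from it is within negligible total variation distance of $\lfloor Z_\tau\rfloor+Y'$, with $Y'$ independent of $Z_\tau$.*

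Here integer parts are taken coordinatewise, and $Z_\tau$ is extended by zero outside $\mathcal A$.

*Proof.* The integer part of a sum of $N$ uniforms has the Eulerian distribution. Its generating polynomial has only negative real zeros, so it is the law of a sum of independent Bernoulli variables with some parameters $p_1,\dots,p_{N-1}$; see [14]. We find these variables inside the sample.

For $H\in\mathcal A$ with normal $\theta$, the disc $\partial H\cap B_{4/5}$ has radius at least $1/4$. For $\theta'\ne\theta$, the function $\theta'\cdot y$ has slope at least $c\alpha\ge c\delta$ on this disc. So the part of the disc within distance $w<\delta$ of a hyperplane with normal $\theta'$ has area at most $Cw/\delta$. Take $w=c/D$ and sum over $\theta'$. The set $F_H$ of points of the disc farther than $w$ from all other hyperplanes then has area at least $c$.

Draw $(y,t)$ uniformly from $F_H\times(0,w/2)$. Choose $y-t\theta$ with probability $p_l$, and $y+t\theta$ otherwise. Let $g_{H,l}$ be the density of this point. Its count vector is $\Psi(y+t\theta)$ plus an independent Bernoulli$(p_l)$ variable in coordinate $H$. We have $g_{H,l}\le CD$, and the supports for different $H$ are disjoint. Hence the given density dominates
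$$c\,\frac{1_{B_{3/4}}}{|B_{3/4}|}+\frac c{DN}\sum_{H,l}g_{H,l}.$$

Label the observations by mixture component, and take $\tau=c/2$. Each label $(H,l)$ has probability at least $c\Lambda/m$. Outside an event of negligible probability, all these labels occur and at least $\tau m$ points are uniform. Given such labels, the counts split as claimed. The law of the first summand does not depend on the labels, so it is independent of the second. ∎

For $|F|\le1$, differentiation along the segment from $f$ to $f+\phi$ gives
$$\mathbb E_{f+\phi}F(Y)-\mathbb E_fF(Y)=m\int_0^1\!\!\int\phi(x)\,\mathbb E_{f+t\phi}F\Big(\Psi(x)+\sum_{i<m}\Psi(x_i)\Big)dx\,dt.$$
From now on we restrict $\Psi$ to $\mathcal A$. Since $\Psi$ is integer valued, Lemma A.1 reduces the theorem to a bound on
$$I(G)=m\int\phi(x)\,\mathbb EG(Z_\tau+\Psi(x))\,dx,\qquad|G|\le1.\tag{A.2}$$
As $Z_\tau$ has a density, we may take $G$ smooth. Below, $G$ always denotes a smooth function with $|G|\le1$.

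### A.2. A bootstrap for the Fisher information

Let $\Sigma$ be a symmetric matrix, depending on $m$, with $I\le\Sigma\le m^3I$. Write $\Sigma[u]=u^T\Sigma u$. For a tensor $T$ of order $q$, let $\|T\|_\Sigma$ be the Euclidean norm of $(\Sigma^{-1/2})^{\otimes q}T$.

Call $\Sigma$ *admissible* if, for all fixed $\tau,A>0$, there is a random vector $\rho$, defined jointly with $Z_\tau$, such that
$$\mathbb E\rho\rho^T\le C\Sigma^{-1},\qquad|\mathbb E\nabla G(Z_\tau)-\mathbb E\rho\,G(Z_\tau)|\le Cm^{-A}\quad\text{for all }G.$$
By conditioning, we may take $\rho$ to be a function of $Z_\tau$.

The matrix $\Sigma_0=mr_0I$ is admissible. Indeed, a sum of four uniforms has a $C^1$ density $p$ with finite Fisher information. In each coordinate, average the scores $-p'/p$ of $\lfloor N/4\rfloor$ such blocks.

**Lemma A.2.** *Let $\Sigma$ be admissible, and fix $q,\tau,A$. There are functions $\zeta_T$ of $Z_\tau$, linear in the tensor $T$ of order $q$, such that*
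$$\mathbb E\zeta_T^2\le C\|T\|_\Sigma^2,\qquad|\mathbb E\langle T,\nabla^qG(Z_\tau)\rangle-\mathbb E\zeta_TG(Z_\tau)|\le Cm^{-A}\|T\|_\Sigma.$$
*In particular, $|\mathbb E\langle T,\nabla^qG(Z_\tau+y)\rangle|\le C\|T\|_\Sigma$ for every $y$.*

*Proof.* Let $\mu$ be the law of $Z_{\tau/q}$. Each component of $-\nabla\mu$ is the corresponding component of $\rho\mu$, which has bounded variation norm, plus a measure of norm $O(m^{-A'})$. Convolve $q$ of these identities, with $A'$ large. This gives the approximation with $\zeta_T=\langle T,\rho^1\otimes\dots\otimes\rho^q\rangle$, where the $\rho^i$ belong to $q$ independent copies. Independence gives the second moment bound. Finally, condition on $Z_\tau$. ∎

**Lemma A.3 (bootstrap).** *Let $\Sigma$ be admissible. Let $(x,x')$ be a random pair whose marginals have bounded densities supported in $B_{3/4}$. Put $v=(\Psi(x)-\Psi(x'))/2$ and $Q=m\,\mathbb Evv^T$. If*
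$$\|v\|_\Sigma\le\varepsilon\ \text{ almost surely},\qquad Q\le\varepsilon^{-2}\Sigma,$$
*then $\Sigma+Q$ is admissible.*

*Proof.* Change coordinates so that $\Sigma=I$. This alters error terms only by a fixed power of $m$.

Split off $Z'=Z_{\tau/2}$ from $Z=Z_\tau$. The uniform density dominates a constant multiple of the average of the two marginals. So, except with negligible probability, $m'=\lfloor cm\rfloor$ of the remaining points can be generated by drawing a pair and choosing one member with a fair sign $\sigma_i$. Condition on everything except $Z'$ and these signs. Then
$$Z=Z'+\sum_{i\le m'}\sigma_iv_i+\text{constant}.$$

Put $\hat Q=\sum v_iv_i^T$. Conjugate the centred summands by $(I+Q)^{-1/2}$. Their norms, and the norm of the sum of their variances, are then at most $\varepsilon^2$. By the matrix Bernstein inequality [19], their sum has norm at most $\sqrt\varepsilon$, except with probability $2|\mathcal A|e^{-c/\varepsilon}$. Thus we may assume
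$$c(I+Q)\le I+\hat Q\le2(I+Q).\tag{A.3}$$
On the exceptional events set $\rho=0$. By Lemma A.2 applied to $Z'$, the error from these events is negligible.

Write $\tanh z=\sum_q\beta_qz^q$, so that $\beta_1=1$. For a fair sign $\sigma$ and $g\in C^L[-1,1]$,
$$\mathbb E\,\sigma g(\sigma)=\sum_{q=1}^{L-1}\beta_q\mathbb Eg^{(q)}(\sigma)+O(\|g^{(L)}\|_\infty).$$
For polynomials of degree below $L$ this is exact, by comparing coefficients in $\sinh z=\tanh z\cosh z$. Taylor's theorem gives the general case.

Apply this identity to $\sigma_i$, after averaging $G(Z)$ over $Z'$ and the other signs. By Lemma A.2 the remainder is $O(\varepsilon^L)$. Multiply by $u\cdot v_i$ and sum over $i$. With $T_q=\sum_i(u\cdot v_i)v_i^{\otimes q}$, we get
$$\mathbb E\langle\hat Qu,\nabla G\rangle=\mathbb E\Big[G\sum_i\sigma_i\,u\cdot v_i\Big]-\sum_{q=2}^{L-1}\beta_q\mathbb E\langle T_q,\nabla^qG\rangle+O(m\varepsilon^L|u|).\tag{A.4}$$

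Schur's inequality states that $\|P\circ P'\|\le\max_iP_{ii}\,\|P'\|$ for positive semidefinite matrices, where $\circ$ is the entrywise product. It shows that the matrix $((v_i\cdot v_l)^q)_{i,l}$ has norm at most $\varepsilon^{2(q-1)}\|\hat Q\|$, which is bounded for $q\ge2$. Hence $|T_q|^2\le C\hat Q[u]$.

Apply Lemma A.2, using $Z'$, to each $T_q$ in (A.4) and to $\mathbb E\langle u,\nabla G\rangle$. For large $L$ we obtain a random variable $\zeta(u)$, linear in $u$, with
$$\mathbb E\langle(I+\hat Q)u,\nabla G\rangle=\mathbb E\,\zeta(u)G+O(m^{-A}|u|),\qquad\mathbb E\zeta(u)^2\le C(I+\hat Q)[u].$$
Define $\rho$ by $e\cdot\rho=\zeta((I+\hat Q)^{-1}e)$. By (A.3), $\mathbb E\rho\rho^T\le C(I+Q)^{-1}$. Now remove the conditioning. ∎

### A.3. Passing through the scales

Put $r_j=\Lambda^jr_0$. Let $J$ be the last index with $r_J\le1/\Lambda$, and let $j_*$ be the last with $r_{j_*}\le\delta/\Lambda$. Then $0\le j_*<J=O(1)$. Take concentric balls with equally spaced radii,
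$$B_{3/4}=B^0\supset\tilde B^0\supset B^1\supset\tilde B^1\supset\dots\supset B^J\supset\tilde B^J=B_{5/8}.$$
For $1\le j\le J$, let $Q_j$ be the matrix of Lemma A.3 for the pair $(x,x+y)$, with $x$ and $y$ independent and uniform in $B^j$ and $B_{r_j}$. Put $\Sigma_j=\Sigma_0+Q_1+\dots+Q_j$.

For $u\in\mathbb R^{\mathcal A}$, write $t=u\cdot\Psi$ and $\Delta_yt=t(\cdot+y)-t$. Thus $Q_j[u]=\frac m4\mathbb E|\Delta_yt(x)|^2$. Let $\bar\Psi$ be the mean of $\Psi$ on $B_{5/8}$, and let $\bar t=u\cdot\bar\Psi$.

**Lemma A.4.**

*(a) For $1\le j\le J$ and every $y$,*
$$m\int_{\{x,\,x+y\in B^j\}}|\Delta_yt|^2dx\le C(1+|y|/r_j)^2Q_j[u].$$

*(b) For $0\le j\le j_*$,*
$$mr_j\sum_{\partial H\cap\tilde B^j\ne\emptyset}u_H^2\le C\Sigma_j[u].$$
*On each ball of radius at most $r_{j+1}$ inside $\tilde B^j$, we have $(\operatorname{osc}t)^2\lessapprox(D/m)\Sigma_j[u]$.*

*(c) Let $g=t-\bar t$, or let $g=\Delta_yt$ with $|y|\le1/\Lambda$. If a fixed smooth cutoff $\chi$ is supported in $\tilde B^{j_*}$ and equals $1$ within distance $2/\Lambda$ of $x$, then*
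$$|g(x)|^2\lessapprox D\|\chi g\|_2^2+(D/m)\Sigma_{j_*}[u].$$

*Proof.* (a) For $|y|\le r_j/2$, use $\Delta_yt(x)=\Delta_zt(x)-\Delta_{z-y}t(x+y)$ and average over $|z|\le r_j/2$. For longer $y$, divide the segment into such steps.

(b) For $j=0$ the first claim is the definition of $\Sigma_0$. Let $j\ge1$ and $r=r_j$. Take a smooth $\chi\ge0$ supported in $B^j$ and equal to $1$ on a ball strictly larger than $\tilde B^j$. Take a bounded $\psi$ supported in $[-2,2]$, equal to $1$ on $[-1,1]$, with $L$ vanishing moments. For $\partial H$ meeting $\tilde B^j$, put
$$\psi_H(x)=\chi(x)\,\psi\big((\theta\cdot x-t_H)/r\big).$$
For $|y|\le r$ we have $\|\psi_H\|_2^2\le Cr$ and $|\langle\psi_H,\Delta_y1_H\rangle|\ge c|\theta\cdot y|$.

If $H'\ne H$, both $\langle\psi_H,\psi_{H'}\rangle$ and $\langle\psi_H,\Delta_y1_{H'}\rangle$ are $O(\Lambda^{-L})$. For parallel hyperplanes the supports are disjoint, and otherwise (5.2) applies. For large $L$, the Gram matrix of the $\psi_H$ therefore has norm at most $Cr$, and
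$$\sum_{\partial H\cap\tilde B^j\ne\emptyset}u_H^2|\theta\cdot y|^2\le Cr\|\Delta_yt\|^2_{L^2(B^j)}+m^{-3}|u|^2.$$
Average over $y\in B_r$, and use $r\ge1/m$ and $|u|^2\le\Sigma_0[u]$. This proves the first claim. By (A.1) and Cauchy–Schwarz, the squared oscillation is at most $C(Dr_{j+1}+\log m)\Sigma_j[u]/(mr_j)$. Since $1/r_j\le\Lambda D$, the second claim follows.

(c) Let $\varphi$ be a smooth mollifier at scale $r_{j_*}$, supported in $B_{r_{j_*}}$. Note that $r_{j_*}\ge\delta/\Lambda^2$. By (b),
$$|g(x)-(\chi g)*\varphi(x)|^2\lessapprox(D/m)\Sigma_{j_*}[u].$$
Expand $(\chi g)*\varphi$ in a Fourier series. By (5.1), frequencies farther than $\Lambda$ from all the lines $\mathbb R\theta$ contribute a negligible multiple of $|u|$. Over the other frequencies, $\sum|\hat\varphi(\xi)|^2\lessapprox K/r_{j_*}\lessapprox D$. Apply Cauchy–Schwarz. ∎

**Lemma A.5.** *The matrix $\Sigma=\Sigma_J$ is admissible. The vector $v(x)=\Psi(x)-\bar\Psi$ satisfies $\|v(x)\|_\Sigma\le\varepsilon$ on $B_{1/2}$, and*
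$$\|u\cdot v\|^2_{L^2(B_{5/8})}+\delta\sum_{\partial H\cap B_{5/8}\ne\emptyset}u_H^2\lessapprox\Sigma[u]/m.\tag{A.5}$$

*Proof.* We pass from $\Sigma_j$ to $\Sigma_{j+1}$. For $x\in B^{j+1}$ and $|y|\le r_{j+1}$,
$$|\Delta_yt(x)|^2\lessapprox(D/m)\Sigma_j[u].$$
If $j\le j_*$, this is part (b). Otherwise use (c), with $\chi$ supported in $\tilde B^j$ and equal to $1$ near $B^{j+1}$, and then use (a).

We also have $Q_{j+1}\lessapprox\Sigma_j$. For $j\ge1$ this follows from (a). For $j=0$, (A.1) gives $|\Delta_yt|^2\le C\log m\sum_Hu_H^2|\Delta_y1_H|$, so $Q_1[u]\le Cmr_1\log m\,|u|^2$.

For small $\lambda$, these two bounds imply the hypotheses of Lemma A.3. There are $O(1)$ steps, so $\Sigma_J$ is admissible.

Integrating (a) over $y$, with $j=J$ and $r_J\ge\Lambda^{-2}$, bounds the first term of (A.5). Part (b) with $j=j_*$ bounds the second. Part (c) with $g=t-\bar t$ then gives the bound on $\|v(x)\|_\Sigma$. ∎

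### A.4. Counting frequencies

Taylor expand (A.2) about $\bar\Psi$. The constant term vanishes because $\int\phi=0$. Lemmas A.2 and A.5 give
$$|I(G)|\le C\sum_{q=1}^{L-1}\|T_q\|_\Sigma+Cm\varepsilon^L,\qquad T_q=m\int\phi\,v^{\otimes q}dx.\tag{A.6}$$
Fix $L$ so that the last term is at most $m^{-A}$.

Let $\chi$ be a smooth cutoff equal to $1$ on $B_{1/2}$ and supported in $B_{5/8}$. Define the tubes
$$\mathcal T_\theta=\{\xi\in\mathbb Z^n:\operatorname{dist}(\xi,\mathbb R\theta)\le\Lambda,\ |\xi|\le m^{A'}\}.$$
For $H$ with normal $\theta$, let $\tilde v_H$ be the Fourier series of $\chi v_H$ restricted to $\mathcal T_\theta$. The function $\chi v_H$ is bounded and has bounded variation. Together with (5.1), this gives $\|\chi v_H-\tilde v_H\|_2\le Cm^{-A'/2}$ and $\|\tilde v_H\|_\infty\lessapprox1$. For large $A'$, we may therefore replace $v$ in (A.6) by $\tilde v=\sum_\xi V(\xi)e^{i\xi\cdot x}$, at a cost of $m^{-A}$.

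Put $w(\xi)=(1+\delta|\xi|)^{-1}$ on the union of the tubes, and $w=0$ elsewhere. We claim that
$$\sum_{w(\xi)>0}|u\cdot V(\xi)|^2/w(\xi)\lessapprox\Sigma[u]/m.\tag{A.7}$$
For $|\xi|\le1/\delta$ this follows from Parseval's identity and (A.5).

For higher frequencies, let $u_\theta$ collect the $u_H$ with normal $\theta$ and with $\partial H$ meeting $B_{5/8}$. Let $g_\theta=\chi\sum u_Hv_H$, summed over these $H$. The remaining $\chi v_H$ vanish. For $|y|\le\delta$,
$$\|\Delta_yg_\theta\|_2^2\le C(|y|+|y|^2/\delta)|u_\theta|^2\le C|y||u_\theta|^2.$$
Hence $\sum_{|\xi|\ge\omega}|\hat g_\theta(\xi)|^2\le C|u_\theta|^2/\omega$ for $\omega\ge1/\delta$. By separation of the directions, a frequency with $|\xi|>1/\alpha$ lies in $\lessapprox1$ tubes. So each of the $O(\log m)$ dyadic shells contributes $\lessapprox\delta\sum_\theta|u_\theta|^2$, and (A.5) proves the claim.

Inequality (A.7) bounds the operator norm of the matrix with columns $\Sigma^{-1/2}V(\xi)/\sqrt{w(\xi)}$. Its $q$th tensor power gives
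$$\|T_q\|_\Sigma^2\le Cm^2(\Lambda^{C_0}/m)^q\sum_\xi w^{*q}(\xi)|\hat\phi(\xi)|^2.\tag{A.8}$$
For $q=1$ this is $\lessapprox m\sum_{\mathcal V}|\hat\phi|^2$.

For $q\ge2$, let $w_0=1_{\{|\xi|\le1/\alpha\}}$, and let $w_\theta$ be the restriction of $w$ to $\mathcal T_\theta\cap\{|\xi|>1/\alpha\}$. Then $w\le\bar w=w_0+\sum_\theta w_\theta$, and
$$\|\bar w\|_\infty\lessapprox1,\qquad\|w_\theta\|_1\lessapprox1/\delta,\qquad\|\bar w\|_1\lessapprox D,\qquad\|w_0*\bar w\|_\infty\lessapprox\alpha^{-n}.$$
We also have
$$\sup_\eta\sum_{\theta\ne\theta'}w_\theta*w_{\theta'}(\eta)\lessapprox\alpha^{-n}.\tag{A.9}$$
To prove it, fix $\eta$, $\theta'$ and a two dimensional subspace containing both. If $w_\theta*w_{\theta'}(\eta)\ne0$, then $\theta$ lies within $4\Lambda\alpha$ of this subspace. The number of such $\theta$ with $\angle(\theta,\theta')\asymp\beta$ is $\lessapprox\beta/\alpha$. Each contributes at most $|\mathcal T_\theta\cap(\eta-\mathcal T_{\theta'})|\lessapprox1/\beta$. Summing over dyadic $\beta$ and over $\theta'$ gives $\lessapprox K/\alpha\asymp\alpha^{-n}$.

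Now expand $\bar w^{*q}$. The terms containing $w_0$, or two different directions, sum to $\lessapprox\alpha^{-n}(\Lambda^{C_0}D)^{q-2}$. The other terms sum to $\sum_\theta w_\theta^{*q}$, which is supported in $\mathcal V$ and is $\lessapprox D(\Lambda^{C_0}D)^{q-2}$. So (A.8) yields
$$\|T_q\|_\Sigma^2\lessapprox\big(\Lambda^{2C_0}D/m\big)^{q-2}\Big(\alpha^{-n}\|\phi\|_2^2+D\sum_{\mathcal V}|\hat\phi|^2\Big).$$
For small $\lambda$, the first factor is at most $1$ and the loss in $\lessapprox$ is at most $m^{\kappa/2}$. Insert these bounds in (A.6). Since $A$ was arbitrary, Theorem 6.3 follows. ∎

## Appendix B. Proof of Propositions 7.1–7.3

**Lemma B.1.** *Let $e_\xi(x)=e^{-i\xi\cdot x}$. For $\xi\in\Xi_k$ we have $|t_\xi-e_\xi|\le Ck\alpha$ on $\Omega$. For $g\in L^2(\Omega)$ and $f\in\mathcal F$,*
$$\sum_{\xi\in\Xi_k}\Big|\int(t_\xi-e_\xi)g\Big|^2\le C(k\alpha)^2\|g\|_2^2,\qquad\sum_{\xi\in\Xi_k,\ |\xi|\ge k/2}\Big|\int t_\xi f\Big|^2\le Ck^{-2s}.$$

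*Proof.* The pointwise bound follows from $\delta\le\alpha$. Next, $t_\xi$ is $e^{-i|\xi|\theta\cdot x}$ times a unimodular $\delta$-periodic function of $\theta\cdot x$ that is within $k\delta$ of $1$. Thus
$$\int t_\xi g=\sum_{l\in\mathbb Z}c_{\xi,l}\,\hat g(\xi_l),\qquad\xi_l=(|\xi|+2\pi l/\delta)\theta,$$
where $\sum_l|c_{\xi,l}|^2=1$ and $|c_{\xi,0}-1|^2+\sum_{l\ne0}|c_{\xi,l}|^2\le(k\delta)^2$. Also $|\xi_0-\xi|\le2k\alpha\le1$ and $|\xi_l|\ge|\xi|$.

Each unit ball contains $O(1)$ of the points $\xi_l$. Indeed, different values of $|l|$ give separated shells, and for fixed $l$, $|\xi_l-\xi_l'|\le2$ implies $|\xi-\xi'|\le C$.

Since $g=\chi g$ for a smooth cutoff $\chi$,
$$g^*(\zeta)^2:=\sup_{|\zeta'-\zeta|\le1}\big(|\hat g(\zeta')|^2+|\nabla\hat g(\zeta')|^2\big)\le C_A\int\frac{|\hat g(\eta)|^2\,d\eta}{(1+|\eta-\zeta|)^A}.$$
Therefore $\sum_{\xi,l}(1+|\xi_l|)^{2p}g^*(\xi_l)^2\le C\|g\|_{H^p}^2$ for $p=0$ and $p=s$. Both claims follow by Cauchy–Schwarz in $l$, using $|\hat g(\xi_0)-\hat g(\xi)|\le2k\alpha\,g^*(\xi_0)$ for the first. ∎

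**Proof of Proposition 7.1.** Let $g=f_m-f$. By minimality, $\mathbb E\sum_\xi|\int t_\xi g|^2\le Ck^n/m$. Parseval's identity and Lemma B.1 give
$$\mathbb E\|g\|_2^2\le Ck^n/m+Ck^{-2s}+Cc_1^2\,\mathbb E\|g\|_2^2.$$
For small $c_1$ the last term is absorbed. ∎

**Proof of Proposition 7.2.** By Parseval's identity, $\|t(\cdot,x)\|_2=1$. Replacing $t_\xi$ by $e_\xi$ changes $t(\cdot,x)$ by at most $Cc_1$ in $L^2$. It turns $|t(z,x)|^2$ into $F(z-x)$, where $F$ is a product Fejér kernel of order comparable to $k$. Since $\omega/k\to0$, we have $\|W*F-W\|_1\to0$. So for small $c_1$,
$$\|\mathcal Sg-W*g\|_1\le\tfrac12\|g\|_1\qquad\text{for all }g\in L^1(\Omega).$$
Apply this to $g=f_m-f$. By minimality,
$$\|f_m-f\|_1\le C\omega^{-s}+4\|E_m-\mathcal Sf\|_1.\tag{B.1}$$

Let $\mathcal Bg=\int t(\cdot,x)g(x)dx$. Lemma B.1 gives $\|\mathcal B\|^2_{L^2\to L^2}\le Ck^{-n}$ and $\|\mathcal Bf\|_2^2\le Ck^{-n-2s}$. Put $t_i=t(\cdot,x_i)-\mathcal Bf$, which has mean zero. Then $E_m$ is the convolution of $W$ with
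$$\frac1m\sum_i|t(\cdot,x_i)|^2+(m-1)|\mathcal Bf|^2+\frac{2(m-1)}m\operatorname{Re}\Big(\overline{\mathcal Bf}\sum_it_i\Big)+\frac1m\sum_{i\ne l}t_i\overline{t_l}.$$
We bound the four terms after this convolution.

The first has mean $\mathcal Sf$ and integrated variance at most $\|W\|_2^2/m\le C(\omega/k)^n$.

The second has $L^1$ norm at most $Cmk^{-n-2s}$.

The third is centred. Since $f\le M$, its variance at $z$ is at most $Cmk^{-n}\|W(z-\cdot)\mathcal Bf\|_2^2$. So its integrated variance is at most $C(\omega/k)^n\,mk^{-n-2s}$.

At each $z$, the fourth is a degenerate $U$-statistic. Before centring, its kernel is that of $\mathcal B^*M_z\mathcal B$, where $M_z$ is multiplication by $W(z-\cdot)$. The range of $\mathcal B$ lies in the span of the exponentials indexed by $\Gamma$. On that span, $M_z$ has squared Hilbert–Schmidt norm at most $C|\Gamma|\|W\|_2^2$. Hence the second moment of the fourth term is at most
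$$C\|\mathcal B^*M_z\mathcal B\|_{HS}^2\le Ck^{-2n}k^n\omega^n=C(\omega/k)^n.$$

Together these give $\mathbb E\|E_m-\mathcal Sf\|_1\le C((\omega/k)^{n/2}+mk^{-n-2s})$. Since $\omega^{-s}=(\omega/k)^{n/2}=k^{-ne_*}$, (B.1) completes the proof. ∎

**Proof of Proposition 7.3.** Choose $\gamma$ so small that $m\ell/K$, $\ell/\alpha$ and $m\ell^{s+n/2}$ are all $O(m^{-\gamma})$, and $\omega\ell\le m^{-e_*}$. The hypotheses allow this. The first two bounds imply $m\ell^n=O(m^{-\gamma})$.

*The sample is regular.* Some ball of radius $\ell$ contains $J+1$ observations with probability at most $m(Cm\ell^n)^J=O(1/m)$.

Let $h=h_{z,j}$. Separation of the directions, and (5.2) with $L$ large, give
$$|h(x)|\le C\min(1,\ \ell_j/|x-z|+\alpha),\qquad\int h^2f\le C\ell/K.$$
Put $p=s+(n-1)/2$ and take $L>p$. The vanishing moments give $\|\psi_\theta\|_{H^{-p}}\le C\ell^{s+n/2}$. Since also $R_\theta f\le C$, for all $z,j$ we have
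$$m\Big|\int hf\Big|\le\frac CK\sum_\theta\min\big(m\ell,\ m\ell^{s+n/2}\|R_\theta f\|_{H^p}\big).$$
The right side is a sum of independent terms, each $O(m^{-\gamma})$. The average of the laws of the directions has a bounded density, so by (5.3) the sum has mean $O(m^{-\gamma})$. By Bernstein's inequality it is at most $1/8$, except with negligible probability.

Given such a design, the sum in (7.1) has mean at most $1/8+O(m\ell^n)$ in absolute value. Its variance is $O(m^{-\gamma})$, and its terms are bounded by a negative power of $m$. Bernstein's inequality and a union bound prove (7.1), except with negligible probability.

*Regular configurations with equal counts are close.* Let $X,X'$ be two of them. For each $z$, one of the $2J+1$ annuli $\{\ell_j<|x-z|\le\ell_{j+1}\}$ contains no point of either. The sums of $h_{z,j}$ over $X$ and over $X'$ agree, because they are determined by the counts. Also $h_{z,j}=1$ on $z+B_{\ell_j}$. By (7.1), this ball contains equally many points of $X$ and of $X'$. Call these points the cluster of $z$.

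The clusters cover both configurations. If two clusters meet and have indices $j'\le j$, then the first lies within $3\ell_j$ of the centre of the second, and so is contained in the second. The maximal clusters therefore form a partition. Matching points within each of them gives the bijection.

This matching changes the kernel estimate by at most $C\omega\ell$ in $L^1$. Hence
$$\mathbb E\|f_m-f\|_1\le C\big(\omega^{-s}+(\omega^n/m)^{1/2}+\omega\ell+1/m\big)\le Cm^{-e_*}.\qquad∎$$

## Appendix C. Proof of Theorems 6.1 and 6.2

**Upper bounds.** Proposition 7.1 gives the upper bound in Theorem 6.1 when $d<1$, and also when $a\ge1/(2s+n)$. In the remaining case, $d>1$ forces $b>(2s+1)/(2s+n)$. For $s\ge1/2$ this implies $b>\max(a,b_0)$, so Proposition 7.3 applies.

Proposition 7.2 gives part 1 of Theorem 6.2, since $mk^{-n-2s}\le m^{-e_*}$ when $k=m^{1/n}$. It also gives part 3 when $na\ge1$. If $na<1$ and $d>1$, then $b>a$, and Proposition 7.3 gives the rest of part 3.

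**Lower bounds.** We use Assouad's method [20]. Let $d<1$ and let $\kappa>0$ be small. Set
$$\omega=\alpha^{-n/(2s+n)}\ \text{ for a cap},\qquad\omega=m^{2\kappa}/\alpha\ \text{ for the sphere}.$$
Let $\Xi$ contain one point from each pair $\pm\xi$ of nonzero lattice points in $B_\omega$. Call $\xi$ *hidden* if it is farther than $2m^\kappa$ from all the lines $\mathbb R\theta$.

For every design, at least $c\omega^n$ points of $\Xi$ are hidden. For a cap, this is because the lines avoid a fixed open cone. For the sphere, the excluded points number at most $CK\omega m^{(n-1)\kappa}=o(\omega^n)$.

Take a nonzero smooth even $\chi$ supported in $B_{1/2}$, with $0\le\chi\le1$. Put
$$\phi_\xi=\chi(x)\sin(\xi\cdot x),\qquad\eta=m^{-\kappa}\omega^{-s-n/2},\qquad\Phi_\sigma=\eta\sum_{\xi\in\Xi}\sigma_\xi\phi_\xi,$$
with independent fair signs $\sigma_\xi$. Then $\int\Phi_\sigma=0$ and $\|\Phi_\sigma\|_{H^s}\le Cm^{-\kappa}$.

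Let $h=\eta\omega^{n/2}\log m$, which tends to $0$. Call $\sigma$ *good* if $\|\Phi_\sigma\|_\infty\le h$. Hoeffding's inequality on a fine net shows that $\sigma$ is good with probability $1-o(1)$. For good $\sigma$, the density $f_\sigma=f_0+\Phi_\sigma$ lies in $\mathcal F$ and is bounded below on $B_{7/8}$. This prior does not depend on the design.

Fix a design satisfying Theorem 6.3. Suppose that good $\sigma,\sigma'$ differ only at a hidden $\xi$. The Fourier coefficients of $\phi_\xi$ on $\mathcal V$ have negligible square sum, and $\eta\le m^{-\kappa}\alpha^{n/2}$. So
$$d_{TV}(P_{f_\sigma},P_{f_{\sigma'}})^2\le Cm^{-\kappa}.\tag{C.1}$$

Given any estimator $f_m$, let $g$ be $f_m-f_0$ clipped to $[-h,h]$. For good $\sigma$, Bessel's inequality gives
$$\|f_m-f_\sigma\|_1\ge\frac{\|g-\Phi_\sigma\|_2^2}{2h}\ge\frac ch\sum_{\xi\text{ hidden}}\langle g-\Phi_\sigma,\phi_\xi\rangle^2.$$
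Flipping $\sigma_\xi$ changes $\langle\Phi_\sigma,\phi_\xi\rangle$ by at least $c\eta$. By (C.1), the expectations of the $\xi$th term under two such good sign vectors sum to at least $c\eta^2$. Averaging over $\sigma$, and then over the design, gives
$$\mathcal R_m\ge\frac{c\,\omega^n\eta^2}h=\frac{c\,m^{-\kappa}\omega^{-s}}{\log m}.$$
Since $\kappa$ is arbitrary, this is the bound $\alpha^{ne_*}m^{-o(1)}$ for a cap, and $\alpha^sm^{-o(1)}$ for the sphere.

Finally, for any $d$, repeat the argument with $\omega=m^{1/(2s+n)}$ and all $\xi\in\Xi$. The usual bound $d_{TV}^2\le Cm\|f_\sigma-f_{\sigma'}\|_2^2$ for the raw sample replaces Theorem 6.3. It gives $\mathcal R_m\ge m^{-e_*-o(1)}$, which completes both proofs. ∎
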